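# Univariate rational networks can require exponentially larger ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case cost of replacing a rational neural network with one input by a ReLU network of unrestricted depth. Every rational network $R:[-1,1]\to[-1,1]$ with $M$ nodes of type $(3,2)$ can be approximated uniformly to within $\epsilon$ by a ReLU network with $\mathcal O(3^M+\log(1/\epsilon)^3)$ parameters, however large its coefficients are. We prove that $\Omega(3^M)$ parameters are necessary for every $\epsilon<1$. The hard network is explicit and has $\mathcal O(M)$ coefficients, and its last activation has a slope that is triply exponential in $M$. If the ReLU network must instead reproduce the decision regions exactly, then the lower bound holds for a network with small integer coefficients, and for almost every small affine perturbation of a Zolotarev network thresholded at one. The lower bounds come from the Galois group of the decision boundary.

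## 1 Introduction

A standard way to compare two activation functions is to ask how much a network must grow when one is exchanged for the other. For rational functions and $\mathrm{ReLU}(x)=\max(x,0)$, this comparison was begun by Telgarsky [2] and developed by Boullé, Nakatsukasa, and Townsend [1]. The latter authors exploit composition: $M$ rational activations of type $(3,2)$ produce a function of degree $3^M$ from $\mathcal O(M)$ coefficients. They use this to approximate ReLU to within $\epsilon$ by a rational network of size $\mathcal O(\log\log(1/\epsilon))$.

They also prove a converse [1, Theorem 3]. A normalized rational network with $M$ layers, $k$ nodes per layer, and $L$-Lipschitz activations is within $\epsilon$ of a ReLU network of size

$$\mathcal O\big(kM\log(ML^M/\epsilon)^3\big).\tag{1}$$

The constant $L$ is not controlled by the architecture, since a trainable activation can have poles arbitrarily close to the real axis. On an interval, one might expect that $L$ could be removed from (1) at a polynomial price. A rational network with $M$ nodes oscillates only $\mathcal O(3^M)$ times, a ReLU network of size $\mathcal O(M)$ can oscillate equally often, and steep slopes cost a ReLU network nothing.

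We show that $L$ can be removed for networks with one input, and that the price is exactly of order $3^M$. In the worst case, a composition with $\mathcal O(M)$ coefficients is as expensive for ReLU networks as an arbitrary rational function of degree $3^M$. The difficulty lies in the positions of the oscillations. For example, let $T_K$ be the Chebyshev polynomial of degree $K$, so that $T_{3^M}$ is the $M$-fold composition of $4x^3-3x$. On $[-1,1]$, the set

$$\{x: 60\,T_{3^M}(x)+3>0\}$$

is the positive set of a ReLU network with $\mathcal O(M)$ parameters, whereas

$$\{x: 60\,T_{3^M}(x)+40x^2+12x+3>0\}$$

requires more than $3^M/4$ parameters. Both sets have $3^M$ boundary points in $(-1,1)$.

Section 3 states the bounds for exact classification and for uniform approximation. Section 4 applies the method to Zolotarev networks and to iterated activation functions. All proofs are in the Supplementary Material.

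## 2 Rational and ReLU networks on an interval

A network with input $h_0=x$ and $s$ nodes computes

$$h_i=\sigma_i\Big(b_i+\sum_{j<i}w_{ij}h_j\Big),\qquad 1\le i\le s,$$

and returns an affine combination of $h_0,\dots,h_s$. Layered networks of any depth are included, with or without skip connections. All coefficients are arbitrary real numbers.

In a *ReLU network*, every $\sigma_i$ is ReLU. Its *size* is the number of nonzero weights and biases, including those of the output. With $s$ nodes, the size is at most $(s+1)(s+4)/2$.

In a *rational network*, every $\sigma_i$ has type $(3,2)$, by which we mean a quotient $P/Q$ with $\deg P\le3$, $\deg Q\le2$, and no real zero of $Q$. The activations may differ between nodes. A rational network with $M$ nodes has degree at most $3^M$ (Lemma 12).

We write $\|\cdot\|_\infty$ for the maximum norm on $[-1,1]$. We say that $f$ *matches* $g$ if $\{f>0\}$ and $\{g>0\}$ coincide on $[-1,1]$, so that the two functions define the same classifier. An approximation with relative error less than one matches its target. A *boundary zero* of $f$ is a boundary point of $\{x\in\mathbb R:f(x)=0\}$. If a ReLU network matches $g$, then every sign change of $g$ in $(-1,1)$ is one of its boundary zeros.

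The earlier lower bounds that we know of for this conversion count linear pieces. They give $\Omega(\log(1/\epsilon))$ for $x^2$ [4, 5], which is the bound used in [1], and $\Omega(M)$ for a target with $3^M$ oscillations [3]. At unrestricted depth this method cannot give more than $\mathcal O(M+\log(1/\epsilon))$, because $\mathcal O(3^M/\epsilon)$ linear pieces always suffice. Tang and Townsend [6] recently obtained an $\Omega(\log(1/\epsilon))$ bound against smooth activations with bounded parameters. On the side of upper bounds, the result of [2] and its consequence [1, Lemma 2] depend on how small the denominator of the target becomes.

Our method comes from algebraic complexity theory. Strassen [7], Heintz and Sieveking [8], Shoup and Smolensky [9], and Baur and Halupczok [10] showed that a short arithmetic computation cannot produce numbers that satisfy no algebraic relation of low degree or height. Lemma 1 adapts this idea to the zeros of a ReLU network. We then show that the zeros of a very small rational network can be numbers of this kind, and that the resulting bound is tight up to a constant factor.

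## 3 Theoretical results on the conversion of rational networks

In the bracket notation of [1], our main result is

$$\text{ReLU }[\Omega(3^M)]\ \le\ \text{Rational with $M$ nodes}\ \le\ \text{ReLU }[\mathcal O(3^M+\log(1/\epsilon)^3)],$$

where the rational networks map $[-1,1]$ to $[-1,1]$ and have unrestricted coefficients. The upper bound holds for all such networks and the lower bound for an explicit one. The constants are absolute. We begin with exact classification, where the obstruction is easiest to see.

### 3.1 Classification by ReLU networks

A boundary zero of a ReLU network is a quotient of two polynomials that have degree at most one in each parameter. If there are many more zeros than parameters, the zeros must satisfy an equation of low degree. We write $\|H\|_1$ for the sum of the absolute values of the coefficients of a polynomial $H$.

**Lemma 1.** *Let $x_1,\dots,x_m$ be boundary zeros, not necessarily distinct, of a ReLU network of size $W$. Let $d_1,\dots,d_m\ge0$ be integers, and put $\Delta=\sum_jd_j$ and $N=\prod_j(d_j+1)$. If*

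$$2(\Delta+1)^W\le N,$$

*then there is a nonzero $H\in\mathbb Z[X_1,\dots,X_m]$ such that*

$$H(x_1,\dots,x_m)=0,\qquad \deg_{X_j}H\le d_j\ \text{ for all } j,\qquad \|H\|_1\le N^22^{W\Delta}.$$

The roots of a polynomial whose Galois group is the full symmetric group $S_K$ satisfy no such equation with $d_j=K-j$. This gives the following bound.

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$, with $m\ge1$, be distinct real roots of a polynomial of degree $K\ge2$ that has Galois group $S_K$ over a subfield of $\mathbb R$. A ReLU network that has every $\xi_j$ as a boundary zero has size greater than $m/4$.*

The hypothesis is satisfied by almost every affine perturbation of a rational function. In a network, such a perturbation changes only the output bias and the direct connection from the input to the output.

**Theorem 3.** *Let $R$ be a real rational function that is not affine and has no pole in $[-1,1]$. For almost every $(a,b)\in\mathbb R^2$, the following holds. If $g(x)=R(x)-ax-b$ has exactly $m\ge1$ zeros in $(-1,1)$, then:*

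1. *Every ReLU network that matches $g$ has size greater than $m/4$ and more than $\sqrt{m/2}-3$ nodes.*
2. *Some ReLU network of size $\mathcal O(m)$ with $\mathcal O(\sqrt m)$ nodes matches $g$. The constants are absolute.*

Size $\mathcal O(m)$ is already attainable with one hidden layer. For these classifiers, depth therefore saves a ReLU network at most a constant factor in size, even when $R$ is a composition of $\mathcal O(\log m)$ activations.

### 3.2 Approximation by ReLU networks

We now construct an explicit example. For $M\ge1$, let

$$G_M(x)=60\,T_{3^M}(x)+40x^2+12x+3.$$

This is a rational network with $M$ nodes that apply $4x^3-3x$ and one node that applies $x^2$.

**Lemma 4.** *For every $M\ge1$, the polynomial $G_M$ has $K=3^M$ simple roots in $(-1,1)$, and its Galois group over $\mathbb Q$ is $S_K$.*

The coefficient bound in Lemma 1 prevents the zeros of a small ReLU network from coming too close to all these roots. One additional node turns this into a lower bound for uniform approximation.

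**Theorem 5.** *Let $M\ge1$ and $K=3^M$.*

1. *Every ReLU network that matches $G_M$ has size greater than $K/4$.*
2. *Let $0<\epsilon<1$, let $1\le m\le K$ be an integer, and let $\lambda\ge 2^{K^{m+6}}/(1-\epsilon)$. The function*

$$R_{M,\lambda}=\frac{1-\lambda^2G_M^2}{1+\lambda^2G_M^2}$$

*is a rational network with $M+2$ nodes and values in $[-1,1]$. Every ReLU network $f$ with $\|f-R_{M,\lambda}\|_\infty\le\epsilon$ has size greater than $m/4$.*

To compare with (1), carry $x$ and $x^2$ through the layers by identity activations. Then $G_M/115$ satisfies the hypotheses of [1, Theorem 3] with width three and $L=9$. It can be approximated to absolute error $\epsilon$ with size polynomial in $M$ and $\log(1/\epsilon)$, while any relative error below one requires exponential size.

The network $R_{M,\lambda}$ satisfies the same hypotheses with $L=\mathcal O(\lambda)$. For $m=K$, this constant is triply exponential in $M$. A very steep activation is unavoidable: by (1), a normalized network of bounded width can be exponentially hard at fixed accuracy only if $L$ is at least doubly exponential.

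The matching upper bound requires no information about slopes or denominators.

**Theorem 6.** *Let $R$ be a real rational function of degree at most $K$, where $K\ge1$, with $\|R\|_\infty\le1$. For every $0<\epsilon<1$, there is a ReLU network $f$ of size*

$$\mathcal O\big(K+\log(1/\epsilon)^3\big)$$

*such that $\|f-R\|_\infty\le\epsilon$. The constant is absolute.*

The proof writes $\arctan R$ as a constant plus at most $K$ shifted and dilated arctangents. This yields $\mathcal O(K)$ intervals, on each of which the function is described by $\mathcal O(\log(2K/\epsilon)^3)$ bits. All the intervals share one subnetwork that decodes these bits.

We can now state the main theorem. Let $\mathcal W(M,\epsilon)$ be the least $W$ such that every rational network $R:[-1,1]\to[-1,1]$ with at most $M$ nodes is uniformly within $\epsilon$ of a ReLU network of size at most $W$.

**Theorem 7.** *There is an absolute constant $C$ such that, for all $M\ge3$ and $0<\epsilon<1$,*

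$$\frac{3^M}{36}<\mathcal W(M,\epsilon)\le C\big(3^M+\log(1/\epsilon)^3\big).$$

*In particular, $\mathcal W(M,\epsilon)=\Theta(3^M)$ uniformly for $\exp(-3^{M/3})\le\epsilon<1$.*

The corresponding quantity for two inputs is infinite, for an elementary reason. Consider the two-node network $2/(1+\lambda^2(y-x^2)^2)-1$ on $[-1,1]^2$, and a ReLU approximation with $s$ nodes and error at most $1/2$. Its positive set contains the parabola $y=x^2$, lies in $\{|y-x^2|\le2/\lambda\}$, and is a union of at most $2^s$ convex sets. Each of these meets the parabola in a set of diameter $\mathcal O(\lambda^{-1/2})$, so $s\to\infty$ with $\lambda$. On an interval there is no such geometric obstruction.

## 4 Examples of rational classifiers

### 4.1 Zolotarev networks

Let $0<\ell<1$, and let $Z$ be the best rational approximation of type $(3^M,3^M-1)$ to the sign function on $[-1,-\ell]\cup[\ell,1]$. This function underlies the construction in [1]. It is a composition of $M$ activations of type $(3,2)$ without real poles, and $Z-1$ equioscillates at $3^M+1$ points of $[\ell,1]$ [11].

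For all $(a,b)$ close enough to $(0,1)$, the function $Z(x)-ax-b$ therefore has at least $3^M$ zeros in $(\ell,1)$. By Theorem 3, almost every such pair gives a rational network with $M$ nodes that no ReLU network of size at most $3^M/4$ can match.

### 4.2 Iterated activation functions

Iterates of an interval map are the usual examples of functions that are hard for shallow ReLU networks [3, 12]. We ask whether deep ReLU networks can reproduce their level sets. Theorem 3 does not answer this, because only the threshold varies. For Chebyshev polynomials the answer is positive.

**Proposition 8.** *For every odd $K\ge3$ and every $t\in(-1,1)$, a ReLU network of size $\mathcal O(\log K)$ matches $T_K-t$.*

Every critical point of a Chebyshev polynomial has a finite forward orbit. A single infinite critical orbit changes the answer. We write $r^{\circ M}$ for the $M$-fold composition of $r$.

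**Theorem 9.** *Let $r$ be a real rational function of degree at least two with no real pole. Suppose that some complex critical point of $r$ has an infinite forward orbit. Then there is $c_r>0$ with the following property for every $M\ge1$ and every real $t$ that is transcendental over the field generated by the coefficients of $r$. If $r^{\circ M}-t$ has $m\ge2$ zeros in $(-1,1)$, then every ReLU network that matches it has size at least $c_r\,m/\log m$.*

The hypothesis excludes only countably many thresholds. As an example, take $r(x)=5x^3-4x$. Its finite critical values are approximately $\pm1.38$, and their orbits tend to infinity. Every point of $(-1,1)$ has three preimages in $(-1,1)$. Hence $r^{\circ M}-1/e$ requires size $\Omega(3^M/M)$. With $4x^3-3x$ in place of $5x^3-4x$, size $\mathcal O(M)$ suffices.

## 5 Conclusions

For bounded rational networks with one input and unrestricted coefficients, the worst-case cost of conversion to ReLU is of order $3^M$, from constant accuracy down to accuracy $\exp(-3^{M/3})$. For exact classification, the exponential cost already occurs with small integer coefficients, and after a generic affine perturbation the cost is proportional to the number of boundary points.

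These lower bounds concern the precise location of the boundary. They do not apply to mean-square error with respect to Lebesgue measure, or to the well-conditioned functions for which size lower bounds face barriers from circuit complexity [13]. Two quantitative questions remain. We do not know whether doubly exponential slopes suffice in Theorem 5, and we have not determined the order of $\mathcal W(M,\epsilon)$ for $\epsilon$ far below $\exp(-3^{M/3})$.

## Broader Impact

This work is theoretical. It shows that a tool which analyzes a smooth classifier by first converting it to an exactly equivalent ReLU classifier can face an exponential increase in size, even with one input.

## References

[1] N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. *NeurIPS*, 2020. arXiv:2004.01902.

[2] M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.

[3] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

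[4] S. Liang and R. Srikant. Why deep neural networks for function approximation? *ICLR*, 2017.

[5] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[6] M. Tang and A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390, 2026.

[7] V. Strassen. Polynomials with rational coefficients which are hard to compute. *SIAM J. Comput.*, 3, 1974.

[8] J. Heintz and M. Sieveking. Lower bounds for polynomials with algebraic coefficients. *Theoret. Comput. Sci.*, 11, 1980.

[9] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity*, 6, 1997.

[10] W. Baur and K. Halupczok. On lower bounds for the complexity of polynomials and their multiples. *Comput. Complexity*, 8, 1999.

[11] Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. *SIAM Rev.*, 58, 2016.

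[12] V. Chatziafratis, S. G. Nagarajan, I. Panageas, and X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. *ICLR*, 2020.

[13] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.

[14] E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[15] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 46, 1979.

[16] E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris. *Geometry of Algebraic Curves I*. Springer, 1985.

[17] J.-P. Serre. *Topics in Galois Theory*. Jones and Bartlett, 1992.

[18] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 55, 2022.

[19] J. Neukirch. *Algebraic Number Theory*. Springer, 1999.

[20] J. Opschoor, P. Petersen, and C. Schwab. Deep ReLU networks and high-order finite element methods. *Anal. Appl.*, 18, 2020.

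[21] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 10, 1998.

[22] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

[23] J. Volder. The CORDIC trigonometric computing technique. *IRE Trans. Electron. Comput.*, EC-8, 1959.

## A Supplementary Material

The constructions use the following elementary facts. An intermediate value $y$ can be stored as $\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$ and then reused at constant cost. The maximum or minimum of two numbers, the median of three, and clipping to an interval have constant size. A continuous piecewise linear function with $q\ge1$ breakpoints has size $\mathcal O(q)$. Finally, multiplication by a bit is exact:

$$\beta y=\mathrm{ReLU}(y-2+2\beta)-\mathrm{ReLU}(-y-2+2\beta),\qquad \beta\in\{0,1\},\quad |y|\le2.\tag{2}$$

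### A.1 Deferred proofs of Section 3.1

We use Siegel's lemma [14, Section 2.9] in the following form. A system of at most $N/2$ homogeneous linear equations in $N$ unknowns, with integer coefficients of absolute value at most $B\ge1$, has a nonzero integer solution whose entries have absolute value at most $NB$.

**Proof of Lemma 1.** Let $f$ be the network and $w^*\in\mathbb R^W$ the vector of its nonzero parameters. Replace these parameters by indeterminates $w=(w_1,\dots,w_W)$. Given a set of nodes, replace ReLU by the identity on that set and by zero elsewhere. The output becomes $A(w)x+B(w)$, where $A$ and $B$ are sums over directed paths to the output, starting at the input and at a bias, respectively. A path uses each parameter at most once, and different paths give different monomials. Thus $A$ and $B$ have degree at most one in each variable and coefficients in $\{0,1\}$. In particular, $\|A\|_1,\|B\|_1\le2^W$.

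On a short enough open interval on either side of $x_j$, the set of nodes with positive input is constant. Since $x_j$ is a boundary zero, $f$ has nonzero slope on at least one of these two intervals. Let $A_j,B_j$ be the polynomials for that interval. By continuity,

$$A_j(w^*)\ne0,\qquad x_j=-B_j(w^*)/A_j(w^*).$$

For each of the $N$ multi-indices $e$ with $0\le e_j\le d_j$, define

$$\Phi_e=\prod_{j=1}^m(-B_j)^{e_j}A_j^{\,d_j-e_j}\in\mathbb Z[w].$$

This polynomial has degree at most $\Delta$ in each variable, and $\|\Phi_e\|_1\le2^{W\Delta}$. The identity $\sum_eh_e\Phi_e=0$ is therefore a system of at most $(\Delta+1)^W\le N/2$ linear equations in the unknowns $h_e$. It has a nonzero integer solution with $|h_e|\le N2^{W\Delta}$.

Put $H=\sum_eh_eX^e$. Evaluating the identity at $w^*$ and dividing by $\prod_jA_j(w^*)^{d_j}$ gives $H(x_1,\dots,x_m)=0$. ∎

**Proof of Lemma 2.** Let $\mathbb F$ be the base field. Since the Galois group is $S_K$, the root $\xi_j$ has degree $K-j+1$ over $\mathbb F(\xi_1,\dots,\xi_{j-1})$. By the tower law, the monomials

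$$\xi_1^{e_1}\cdots\xi_m^{e_m},\qquad 0\le e_j\le d_j:=K-j,\tag{3}$$

are linearly independent over $\mathbb F$, and hence over $\mathbb Q$. For these $d_j$,

$$N=\frac{K!}{(K-m)!}\ge(K!)^{m/K}\ge K^{m/2},\qquad \Delta+1\le\frac{K(K-1)}2+1\le\frac{K^2}2.$$

A network with a boundary zero has size $W\ge1$. If $W\le m/4$, then

$$2(\Delta+1)^W\le K^{2W}\le K^{m/2}\le N.\tag{4}$$

Lemma 1 now gives a linear relation among the monomials (3), a contradiction. ∎

We next recall the link between Galois groups and monodromy [15]. Let $S=P/Q$ be a nonconstant rational function in lowest terms over a field $\mathbb F\subset\mathbb C$. Continuing the solutions of $S(z)=\tau$ along loops in the $\tau$-plane gives a transitive permutation group, the monodromy group. It is generated by small loops around the finite critical values. The cycle lengths of a small loop around a point $v$ of the Riemann sphere are the local degrees of $S$ at the points of $S^{-1}(v)$.

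The monodromy group is the Galois group of $P-\tau Q$ over $\mathbb C(\tau)$, and so it is a subgroup of the Galois group over $\mathbb F(\tau)$. If $t$ is transcendental over $\mathbb F$, then $\mathbb F(t)\cong\mathbb F(\tau)$. Hence $P-tQ$ has simple roots, and its Galois group over $\mathbb F(t)$ contains the monodromy group, after a labeling of the roots.

The following lemma is a case of the classical uniform position principle [16, Chapter III]. We include a proof, which follows the argument for Morse functions in [17, Section 4.4].

**Lemma 10.** *Let $R=P/Q$ be a rational function in lowest terms over $\mathbb F\subset\mathbb R$ that is not affine. Let $a,b\in\mathbb R$ be algebraically independent over $\mathbb F$. Then $P-(ax+b)Q$ has degree $K=\max(\deg P,\deg Q+1)\ge2$ and Galois group $S_K$ over $\mathbb F(a,b)$.*

**Proof.** Put $S(z)=R(z)-az$. Since $a\notin\mathbb F$, the leading terms of $P$ and $azQ$ do not cancel, so $S$ has degree $K$ and a pole at infinity. Its critical points with finite critical value are the solutions of $R'(z)=a$.

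Such a point $z$ is algebraic over $\mathbb F(a)$ and transcendental over $\mathbb F$. Since $R''$ is a nonzero rational function over $\mathbb F$, we have $R''(z)\neq0$. The local degree at $z$ is therefore two.

Extend the derivation $\partial=\partial/\partial a$ of $\mathbb F(a)$ to its algebraic closure. At a critical point,

$$\partial\big(R(z)-az\big)=(R'(z)-a)\,\partial z-z=-z.$$

Thus the critical value determines the critical point, and every small loop around a finite critical value acts as a transposition. A transitive group generated by transpositions is the full symmetric group. The result follows because $b$ is transcendental over $\mathbb F(a)$. ∎

The upper bound in Theorem 3 uses a known representation of linear splines [18], for which we give a short proof.

**Lemma 11.** *A continuous piecewise linear function on $[-1,1]$ with at most $q^2$ pieces is computed by a ReLU network with $\mathcal O(q)$ nodes, and hence of size $\mathcal O(q^2)$.*

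**Proof.** The function is a difference of two convex functions with no new breakpoints, so it suffices to treat a convex function $g$. Group its pieces into at most $q$ consecutive blocks of at most $q$ pieces each.

For each parity and each $1\le k\le q$, define a continuous function $h$ as follows. On every block of that parity, $h$ is the affine extension of the $k$th piece of the block, or of the last piece if there are fewer than $k$. On every other block, $h$ interpolates linearly between its values at the ends and the value $-\Lambda$ at the midpoint. Any value at $\pm1$ that is not yet specified is also $-\Lambda$.

By convexity, $h\le g$ on blocks of the chosen parity. The same holds on the other blocks when $\Lambda$ is large. Every piece of $g$ is attained by some $h$, so $g$ is the maximum of these $2q$ functions. They share $\mathcal O(q)$ breakpoints and are therefore affine combinations of the same $\mathcal O(q)$ nodes. Their maximum requires $2q-1$ further nodes. ∎

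**Proof of Theorem 3.** The field $\mathbb F$ generated by the coefficients of $R$ is countable. The pairs $(a,b)$ that are algebraically dependent over $\mathbb F$ lie on countably many algebraic curves, which form a null set. For every other pair, Lemma 10 applies. The $m$ zeros of $g$ are then simple, so they are boundary zeros of any matching network. Lemma 2 gives the bound on the size. If the network has $s$ nodes, then $(s+3)^2/2\ge(s+1)(s+4)/2>m/4$.

For the second statement, interpolate $g$ linearly at $\pm1$, at its zeros, and at one point between any two consecutive points of this list. The interpolant matches $g$ and has $\mathcal O(m)$ pieces. Apply Lemma 11. ∎

### A.2 Deferred proofs of Section 3.2

Lemma 4 is proved by a ramified version of van der Waerden's construction of symmetric Galois groups from three primes. We use two standard facts [19, Chapter II, Sections 6–7].

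- A side of a $p$-adic Newton polygon with horizontal length $e$ and slope $\pm1/e$ gives a factor of degree $e$ over $\mathbb Q_p$. This factor is irreducible even over the maximal unramified extension $\mathbb Q_p^{\mathrm{nr}}$. A side of length one gives a linear factor.
- If $p\nmid e$, then every extension of $\mathbb Q_p^{\mathrm{nr}}$ of degree $e$ is Galois and cyclic.

**Proof of Lemma 4.** On $[-1,1]$ we have $|40x^2+12x+3|\le55$. At the points $\cos(j\pi/K)$, $0\le j\le K$, the function $60\,T_K$ alternates between $60$ and $-60$. Hence $G_M$ has $K$ simple roots in $(-1,1)$.

Let $C_K(y)=2T_K(y/2)$. This is the $M$-fold composition of $y^3-3y$, so it is monic and odd, with integer coefficients. The Galois group $\Gamma$ of $G_M$ is that of

$$F(y)=G_M(y/2)=30\,C_K(y)+10y^2+6y+3.$$

The Newton polygons of $F$ have the following vertices.

| Prime | Vertices |
|---|---|
| $2$ | $(0,0),\ (K,1)$ |
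| $5$ | $(0,0),\ (1,0),\ (K,1)$ |
| $3$ | $(0,1),\ (2,0),\ (K,1)$ |

The first row shows that $F$ is irreducible, so $\Gamma$ is transitive. By the second row, $F$ factors over $\mathbb Q_5$ into irreducible factors of degrees $1$ and $K-1$. A subgroup of $\Gamma$ therefore fixes one root and is transitive on the others. Thus $\Gamma$ is doubly transitive.

By the third row, $F$ factors over $\mathbb Q_3^{\mathrm{nr}}$ into irreducible factors of degrees $2$ and $K-2$. Since $3\nmid K-2$, the splitting field of the second factor has degree $K-2$ over $\mathbb Q_3^{\mathrm{nr}}$. This degree is odd, so the quadratic factor remains irreducible over that splitting field. Some automorphism therefore exchanges its two roots and fixes all the others.

A doubly transitive group that contains one transposition contains all of them. Hence $\Gamma=S_K$. ∎

**Proof of Theorem 5.** The first statement follows from Lemmas 2 and 4.

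For the second, note that $u\mapsto(1-\lambda^2u^2)/(1+\lambda^2u^2)$ is an admissible activation with values in $[-1,1]$. Suppose that $f$ has size $W\le m/4$ and that $\|f-R_{M,\lambda}\|_\infty\le\epsilon$. Choose distinct roots $\xi_1,\dots,\xi_m$ of $G_M$, and put $\delta=2^{-K^{m+4}}$.

We first find a boundary zero of $f$ near each root. Let $I_j\subset[-1,1]$ be a closed interval of length $\delta$ with $\xi_j$ as an endpoint. By Chebyshev's theorem, a monic polynomial of degree $K$ has maximum modulus at least $2(\delta/4)^K$ on $I_j$. The leading coefficient of $G_M$ exceeds one, so there is $y_j\in I_j$ with

$$\lambda|G_M(y_j)|\ge\frac{2^{K^{m+6}-K^{m+5}-2K}}{1-\epsilon}\ge\frac2{1-\epsilon}.$$

It follows that $R_{M,\lambda}(y_j)<-1+(1-\epsilon)^2/2<-\epsilon$, while $R_{M,\lambda}(\xi_j)=1$. Therefore $f(y_j)<0<f(\xi_j)$, and $f$ has a boundary zero $x_j\in I_j$.

Take $d_j=K-j$. By (4), Lemma 1 gives a polynomial $H$ that vanishes at $(x_1,\dots,x_m)$. Put

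$$\alpha=60^\Delta H(\xi_1,\dots,\xi_m),\qquad U=60^\Delta N^22^{W\Delta}.$$

The polynomial $H$ has total degree at most $\Delta$. The mean value theorem on $[-1,1]^m$ gives

$$|\alpha|\le60^\Delta\,\Delta\|H\|_1\,\delta\le\Delta U\delta.\tag{5}$$

On the other hand, $\alpha\ne0$, because the monomials (3) are independent. Each $2\xi_j$ is a root of the integer polynomial $F$, whose leading coefficient is $30$. Hence each $60\xi_j$ is an algebraic integer, and so is $\alpha$.

The field $\mathbb Q(\xi_1,\dots,\xi_m)$ has $N$ embeddings into $\mathbb C$. Each sends every $\xi_j$ into $(-1,1)$, and so sends $\alpha$ to a number of modulus at most $U$. The product of these $N$ numbers is a nonzero integer. Thus $|\alpha|\,U^{N-1}\ge1$, and (5) gives

$$\delta^{-1}\le\Delta U^N.\tag{6}$$

Finally, $K\ge3$, $\Delta\le K^2/2$, $N\le K^m$, and $W\le K/4$. Therefore

$$\log_2U\le3K^2+2K\log_2K+K^3/8<2K^3,$$

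and $\log_2(\Delta U^N)<K^2+2K^{m+3}\le K^{m+4}$. This contradicts (6). ∎

For Theorem 6, we use Yarotsky's multiplication network [5, Proposition 3]: for $0<\eta<1/2$, the product on $[-1,1]^2$ can be approximated to within $\eta$ with size $\mathcal O(\log(1/\eta))$. We also borrow three familiar devices, namely geometric meshes [20], bit extraction [21], and the median of shifted copies [22].

**Proof of Theorem 6.** Let $n$ be the least integer such that $\Lambda:=2^n\ge100K/\epsilon$. Then $n\ge7$ and $n^3=\mathcal O(K+\log(1/\epsilon)^3)$. We construct a network of size $\mathcal O(K+n^3)$.

*Step 1: a partition of the interval.* Write $R=P/Q$ in lowest terms, and put $\theta=\arctan R$. The polynomial $Q+iP$ has at most $K$ zeros $z_j=a_j+iy_j$, counted with multiplicity, and none is real. On $[-1,1]$,

$$\theta'(x)=\operatorname{Im}\frac{(Q+iP)'(x)}{(Q+iP)(x)}=\sum_j\operatorname{Im}\frac1{x-z_j}=\sum_j\frac{y_j}{(x-a_j)^2+y_j^2}.\tag{7}$$

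Cut $[-1,1]$ at those points $a_j$ and $a_j\pm\Lambda|y_j|$ that lie in its interior. This gives at most $3K+1$ intervals. For one of them, $J=[p,q]$, put $g(u)=\theta(p+(q-p)u)$ for $0\le u\le1$. We claim that

$$|g(u)-g(u')|\le K/\Lambda\qquad\text{if }|u-u'|\le\Lambda^{-2},\tag{8}$$

$$|g^{(k)}(u)|/k!\le K\min(u,1-u)^{-k}\qquad\text{if }k\ge1,\ 0<u<1.\tag{9}$$

To prove (8), consider one term of (7). Either $J$ lies on one side of $a_j$ at distance at least $\Lambda|y_j|$, or $q-p\le\Lambda|y_j|$. In the first case, the integral of the modulus of the term over $J$ is at most $1/\Lambda$. In the second, the modulus is at most $1/|y_j|$, so its integral over an interval of length $(q-p)\Lambda^{-2}$ is at most $1/\Lambda$. Summing over $j$ gives (8).

No $a_j$ lies in the interior of $J$. Hence $|x-z_j|\ge(q-p)\min(u,1-u)$ at $x=p+(q-p)u$, and (9) follows by differentiating (7).

*Step 2: a common expansion.* The points $2^{-l}$ and $1-2^{-l}$, $1\le l\le2n$, divide $[\Lambda^{-2},1-\Lambda^{-2}]$ into fewer than $4n$ intervals $[\mu_\nu-\rho_\nu,\mu_\nu+\rho_\nu]$. Each satisfies $\rho_\nu=\min(\mu_\nu,1-\mu_\nu)/3$. By (9),

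$$g(\mu_\nu+\rho_\nu v)=g(\mu_\nu)+\sum_{k\ge1}c_{\nu k}v^k,\qquad |c_{\nu k}|\le K3^{-k},\qquad |v|\le1.$$

Let $v_\nu(u)$ be $(u-\mu_\nu)/\rho_\nu$ clipped to $[-1,1]$, and let $\bar u$ be $u$ clipped to $[\Lambda^{-2},1-\Lambda^{-2}]$. Telescoping gives

$$g(\bar u)=g(\Lambda^{-2})+\sum_\nu\big[g(\mu_\nu+\rho_\nu v_\nu(u))-g(\mu_\nu-\rho_\nu)\big]=c_0+\sum_\nu\sum_{k\ge1}c_{\nu k}v_\nu(u)^k,$$

where $|c_0|\le9n$ because $|g|\le1$.

For $k\le3n$, approximate $v_\nu(u)^k$ by a function $\phi_{\nu k}(u)$, using successive products with error $\Lambda^{-2}/(3n)$, each clipped to $[-1,1]$. Then $|\phi_{\nu k}-v_\nu^k|\le\Lambda^{-2}$. There are $\mathcal O(n^2)$ products, so all the $\phi_{\nu k}$ together have size $\mathcal O(n^3)$. They do not depend on $J$.

Truncate the expansion at $k=3n$, substitute the $\phi_{\nu k}$, and round every coefficient to a multiple of $\Lambda^{-4}$. Including the error (8) from replacing $u$ by $\bar u$, the result differs from $g(u)$ by at most

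$$\frac K\Lambda+2nK3^{-3n}+\frac{2nK}{\Lambda^2}+\frac{13n^2}{\Lambda^4}\le\frac{4K}\Lambda\le\frac\epsilon{25}.$$

The rounded coefficients have modulus at most $\Lambda$. List the functions $\pm2^l$ and $\pm2^l\phi_{\nu k}$, for $-4n\le l\le n$, as $\psi_1,\dots,\psi_B$, where $B=\mathcal O(n^3)$. Writing the coefficients in binary, we obtain for each $J$ bits $\beta_1,\dots,\beta_B$ such that

$$\Big|g(u)-\sum_{s=1}^B\beta_s\psi_s(u)\Big|\le\frac\epsilon{25},\qquad 0\le u\le1.\tag{10}$$

*Step 3: one decoder for all intervals.* Encode these bits by $\kappa_J=\sum_s\beta_s4^{-s}$. The first bit of such a code $\kappa$ is $8\kappa-1$ clipped to $[0,1]$, and $4\kappa-\beta_1$ encodes the remaining bits. All the bits can therefore be extracted with size $\mathcal O(B)$. We multiply them by the $\phi_{\nu k}$ using (2), and apply the factors $\pm2^l$ afterwards. This gives a single network $V(u,\kappa)$ of size $\mathcal O(n^3)$ for which $V(u,\kappa_J)$ is the sum in (10).

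Extend $\theta$ continuously by constants outside $[-1,1]$. Choose $\gamma>0$ so small that the cut points and $\pm1$ are more than $8\gamma$ apart, and that $\theta$ varies by at most $\epsilon/25$ over a distance $3\gamma$. Call a point *bad* if it is within $\gamma$ of a cut point.

There are continuous piecewise linear functions $u(x)$ and $\kappa(x)$ with $\mathcal O(K)$ breakpoints, constant on each side of $[-1,1]$, that equal $(x-p)/(q-p)$ and $\kappa_J$ at all points of $J=[p,q]$ that are not bad. The network $f_0(x)=V(u(x),\kappa(x))$ has size $\mathcal O(K+n^3)$ and is within $\epsilon/25$ of $\theta$ except at bad points.

At most one of $x-3\gamma$, $x$, and $x+3\gamma$ is bad. The median $f_1(x)$ of the values of $f_0$ at these three points therefore satisfies $\|f_1-\theta\|_\infty\le2\epsilon/25$.

*Step 4: recovering $R$.* Since $|\theta|\le\pi/4$, the values of $f_1$ lie in $[-1,1]$, where the tangent is $4$-Lipschitz. Hence $\|\tan f_1-R\|_\infty\le8\epsilon/25$. The Taylor series of the tangent converges geometrically on $[-1,1]$. Computing $\mathcal O(n)$ powers as in Step 2 approximates it to within $\epsilon/2$ with size $\mathcal O(n^2)$. Composing this network with $f_1$ completes the proof. ∎

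It remains to bound the degree of a rational network with arbitrary connections.

**Lemma 12.** *A rational network with one input and $M$ nodes has degree at most $3^M$.*

**Proof.** We show by induction that $h_0,\dots,h_i$ can be written over a common denominator $q$, with $q$ and all the numerators of degree at most $3^i$. This is clear for $i=0$.

The input of the next node is $p/q$ with $\deg p\le3^i$. Let its activation be $P/Q$, and put $\tilde P=q^3P(p/q)$ and $\tilde Q=q^2Q(p/q)$. These are polynomials of degrees at most $3\cdot3^i$ and $2\cdot3^i$, and $\tilde Q\neq0$. The new node equals $\tilde P/(q\tilde Q)$. Taking $q\tilde Q$ as the new denominator and multiplying the old numerators by $\tilde Q$ completes the induction. The output is an affine combination of the $h_i$, so it satisfies the same bound. ∎

**Proof of Theorem 7.** The upper bound follows from Lemma 12 and Theorem 6. For the lower bound, apply the second part of Theorem 5 with $M-2$ in place of $M$ and with $m=3^{M-2}$. ∎

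### A.3 Deferred proofs of Section 4

The first construction is a binary search in which the thresholds are updated by fixed rotations, as in the CORDIC algorithm [23].

**Proof of Proposition 8.** Put $\omega=2\pi/K$, and write $t=\cos(K\eta)$ with $0<\eta<\omega/2$. On $[-1,1]$, the set $\{T_K>t\}$ is the union of $(\cos\eta,1]$ and the intervals

$$I_j=\big(\cos(j\omega+\eta),\,\cos(j\omega-\eta)\big),\qquad 1\le j\le(K-1)/2.$$

For $j$ in the same range, put $s_j=\cos((j-\tfrac12)\omega)$. A point of $I_{j'}$ is less than $s_j$ exactly when $j'\ge j$. Choose $\gamma>0$ so that the closed $\gamma$-neighborhood $E$ of the points $s_j$ is disjoint from the closures of all the $I_j$.

The indices can be covered by two blocks of $2^p$ consecutive indices, where $p=\lfloor\log_2((K-1)/2)\rfloor$. For each block, we build a network of size $\mathcal O(p+1)$ that is positive exactly on the intervals of that block. The maximum of these two networks and $x-\cos\eta$ then matches $T_K-t$.

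The network represents an index $j$ by the vector $v=(\cos j\omega,\sin j\omega)$, starting at the first index of the block. For $l=p-1,\dots,0$, it does the following.

1. Compute $s_{j+2^l}$, which is a fixed linear function of $v$.
2. Compute $\beta_l$ by clipping $(s_{j+2^l}-x)/\gamma$ to $[0,1]$.
3. Replace $v$ by $v+\beta_l(O_lv-v)$, where $O_l$ is the rotation by $2^l\omega$ and the product is implemented by the right-hand side of (2).

From the final $v$, compute

$$g(x)=\min\{\cos(j\omega-\eta)-x,\ x-\cos(j\omega+\eta)\},$$

where both cosines are again fixed linear functions of $v$. Also compute $h(x)=\sum_l\min(\beta_l,1-\beta_l)\ge0$. These formulas define continuous functions for every $x$, even when $v$ does not represent an index.

If $h(x)=0$, then all the $\beta_l$ are bits, $v$ represents an index $j$ of the block, and $g(x)>0$ exactly when $x\in I_j$. If $x\notin E$, induction over the steps shows that $h(x)=0$, and that the search finds $j$ whenever $x$ lies in an interval $I_j$ of the block.

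If $x\in E$ and $h(x)=0$, then $g(x)<0$. Thus $h$ is bounded away from zero on the compact set $E\cap\{g\ge0\}$. For a large enough constant $\Lambda$, the network $g-\Lambda h$ is negative on $E$ and equals $g$ elsewhere. It has the required positive set. ∎

**Proof of Theorem 9.** Let $D$ be the degree of $r$, let $\mathcal C$ be its finite set of critical points on the Riemann sphere, and let $c\in\mathcal C$ have an infinite orbit. We first show that the monodromy group of $r^{\circ M}$ contains a nontrivial permutation that moves at most $C$ points, where $C$ is independent of $M$.

For each $c'\in\mathcal C$, there is at most one integer $i\ge0$ such that $r^{\circ a}(c')=r^{\circ(a+i)}(c)$ for some $a\ge0$. Indeed, two different values of $i$ would make the orbit of $c$ finite. Let $i_0$ be the largest integer that occurs in this way.

Put $v=r^{\circ M}(c)$, and let $z$ satisfy $r^{\circ M}(z)=v$. If $r^{\circ i}(z)=c'\in\mathcal C$ with $0\le i<M$, then $r^{\circ(M-i)}(c')=r^{\circ M}(c)$, so $i\le i_0$. By the chain rule, every critical point of $r^{\circ M}$ above $v$ has local degree at most $D^{i_0+1}$ and belongs to the finite set

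$$E=\bigcup_{i=0}^{i_0}(r^{\circ i})^{-1}(\mathcal C).$$

The point $c$ is one of them. A small loop around $v$ therefore gives a nontrivial permutation that moves at most $C=|E|D^{i_0+1}$ points.

Let $\mathbb F$ be the field generated by the coefficients of $r$. By the discussion before Lemma 10, the solutions of $r^{\circ M}(z)=t$ are simple, and their Galois group over $\mathbb F(t)$ is transitive and contains such a permutation. By conjugation, every solution is moved by an automorphism that moves at most $C$ solutions.

Among the $m$ solutions in $(-1,1)$, choose $\xi_1,\xi_2,\dots$ as follows. Take $\xi_j$ to be fixed by $\sigma_1,\dots,\sigma_{j-1}$, and then take an automorphism $\sigma_j$ that moves $\xi_j$ and at most $C$ solutions in total. The process stops after $q$ steps, where $m/C\le q\le m$.

Since $\sigma_j$ moves $\xi_j$ and fixes $\xi_{j+1},\dots,\xi_q$, we have $\xi_j\notin\mathbb Q(\xi_{j+1},\dots,\xi_q)$. By downward induction on $j$, the $2^q$ squarefree monomials in $\xi_1,\dots,\xi_q$ are linearly independent over $\mathbb Q$.

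A matching ReLU network of size $W$ has all the $\xi_j$ as boundary zeros. Lemma 1 with $d_1=\dots=d_q=1$ forces $2(q+1)^W>2^q$. Since also $W\ge1$,

$$W\ge\max\Big\{1,\ \frac{q-1}{\log_2(q+1)}\Big\}\ge\frac{m}{2C\log_2(m+1)}.\qquad∎$$
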